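# Non-Randomized Exact Tests for Fixed-Design Linear Models with Exchangeable Errors: Nested Cyclic Permutations and a Prime Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic permutation test of Lei and Bickel is non-randomized and has Type I error exactly $\alpha$ under exchangeable errors, but it needs about $1/\alpha$ observations per covariate. We introduce a nested test with the same guarantee that needs about $\kappa=1+\sum_s(\ell_s-1)$ observations per covariate, where $1/\alpha=\ell_1\cdots\ell_k$ is the prime factorization. The requirement falls from $19p$ to $7p+8$ at $\alpha=0.05$, and from $99p$ to $11p+20$ at $\alpha=0.01$. A refinement is still non-randomized and exact for every design, and on Gaussian designs it attains the limiting local power of the F-test when $\liminf n/p>\kappa+2$. The dependence on prime factors cannot be avoided. For almost every design, any non-randomized exact test of one coefficient needs $n\ge \ell p$ for each prime $\ell$ dividing $1/\alpha$. The two bounds coincide when $1/\alpha$ is prime.

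## 1. Introduction

We study the fixed-design linear model
$$y=\beta_0\mathbf 1+X\beta+\epsilon ,$$
where $X\in\mathbb R^{n\times p}$ is non-random and $\epsilon$ has exchangeable components. After a change of basis, any linear hypothesis of rank $r$ takes the form
$$H_0:\ \beta_1=\dots=\beta_r=0 .$$
Let $Z$ consist of the last $q=p-r$ columns of $X$, and let $m=q+1$ be the number of nuisance coefficients, including the intercept. Write $\mathcal V$ for the span of $\mathbf 1$ and the columns of $Z$. Write $\mathcal W=\mathcal V^\perp$, and let $P_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$.

A *non-randomized test* is a Borel function $\varphi:\mathbb R^n\to\{0,1\}$, which may depend on $X$. We call it *valid* if its Type I error is at most $\alpha$ for all nuisance coefficients and all exchangeable errors. We call it *exact* if, in addition, the Type I error equals $\alpha$ whenever $\epsilon$ has a Lebesgue density. The closest existing results are the following.

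- The cyclic permutation test (CPT) of Lei and Bickel (2021) is valid, and has Type I error equal to $\alpha$ when its statistics are untied. It requires $1/\alpha$ to be an integer and $n/p\ge1/\alpha-1$. Its power was assessed by simulation.
- The residual permutation test of Wen, Wang and Wang (2025) is valid for $n>2p$ and has essentially optimal detection rates, but it is conservative.
- The test of Guan (2024) has Type I error at most $2\alpha$. Li, Zhou and Zhang (2026) show that the factor two is sharp for its group version, and extend the CPT to other groups.
- D'Haultfœuille and Tuvaandorj (2024) obtain exactness by permuting within strata, which calls for discrete nuisance covariates. Pouliot (working paper) gives an exact test of one coefficient that is also asymptotically robust to heteroskedasticity.
- The F-test is exact under rotational invariance. Xia et al. (2026) quantify its size distortion in other cases.

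To our knowledge, none of the later work keeps the equality in the CPT guarantee, for arbitrary designs, with a number of observations per covariate that is logarithmic in $1/\alpha$ at the usual levels.

In this article we obtain such a test. Let $N=1/\alpha=\ell_1\cdots\ell_k$ with primes $\ell_1\le\dots\le\ell_k$. With $\tau(\cdot)$ denoting the number of divisors, put
$$\kappa=1+\sum_{s=1}^k(\ell_s-1),\qquad c=(\ell_k-1)\{\tau(N/\ell_k)-1\}.$$
For $N=2^a5^b$ we have $\kappa=1+a+4b\le1+2.5\log N$. Theorem 1 gives a non-randomized exact test for every design with $n\ge\kappa m+c$. Theorem 2 shows that, on Gaussian designs, any ratio $n/p$ above $\kappa+2$ is enough for the asymptotic power of the F-test. Theorem 3 shows that $n\ge\ell_km$ is necessary for almost every design. It applies to all non-randomized tests, whether or not they use permutations. For $r=1$ the conditions are as follows.

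| $\alpha$ | CPT: $n\ge$ | Theorem 1: $n\ge$ | Theorem 2: $\liminf n/p>$ | Necessary: $n\ge$ |
|---|---|---|---|---|
| $0.1$ | $9p$ | $6p+4$ | $8$ | $5p$ |
| $0.05$ | $19p$ | $7p+8$ | $9$ | $5p$ |
| $0.01$ | $99p$ | $11p+20$ | $13$ | $5p$ |
| $0.001$ | $999p$ | $16p+44$ | $18$ | $5p$ |
| $5\times10^{-8}$ | $(2\cdot10^7-1)p$ | $37p+248$ | $39$ | $5p$ |

For composite $N$ a gap remains between the sufficient and the necessary condition, and we do not close it. All proofs are in the Appendix.

## 2. Nested Cyclic Permutation Test

### 2.1 Main idea

The CPT compares $N$ permuted copies of one linear statistic, and each copy must be free of the nuisance coefficients. We instead generate a rank in $\{0,\dots,N-1\}$ one digit at a time. Each digit has its own permutation, which must preserve the later digits but may destroy the earlier ones.

Let $\omega_s=\exp(2\pi i/\ell_s)$. Suppose that permutation matrices $\Pi_1,\dots,\Pi_k$ and non-zero vectors $\eta_1,\dots,\eta_k\in\mathbb C^n$, with $\eta_s$ real when $\ell_s=2$, satisfy the following conditions.

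**C1.** $\mathbf 1^T\eta_s=0$ and $Z^T\eta_s=0$ for all $s$.

**C2.** $\Pi_s^T\eta_s=\omega_s\eta_s$, and $\Pi_s^T\eta_{s'}=\eta_{s'}$ whenever $s'>s$.

Transposes are taken without conjugation. Nothing is required of $\Pi_s^T\eta_{s'}$ for $s'<s$. In particular it need not be orthogonal to $Z$, and this is what saves observations.

Call a Borel function $g$ on $\mathbb R^n$ *neutral* if $g(y+v)=g(y)$ for all $v\in\mathcal V$ and $g(\Pi_sy)=g(y)$ for all $s$. Fix a neutral sign $w(y)\in\{-1,1\}$, which will make the test two-sided, and let $S_s=\eta_s^Ty$. Define the digit $D_s(y)$ to be the index $j\in\{0,\dots,\ell_s-1\}$ with
$$S_s\ne0,\qquad |\arg(\omega_s^{-j}\,w\,S_s)|<\pi/\ell_s .$$
If there is no such index, we say that stage $s$ is *tied* and set $D_s=\ell_s-1$. Finally let
$$Q(y)=\sum_{s=1}^kD_s(y)\,\ell_1\cdots\ell_{s-1}\in\{0,\dots,N-1\}.$$

**Proposition 1.** *Assume C1 and C2, and let $h$ be neutral with values in $\{0,\dots,N\}$. Under $H_0$,*
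$$\mathbb P\{Q(y)<h(y)\}\le\mathbb E\,h(\epsilon)/N,$$
*with equality if $\epsilon$ has a density.*

Taking $h$ constant shows that $(Q+1)/N$ is a valid p-value. It is uniform on $\{1/N,\dots,1\}$ when $\epsilon$ has a density. Non-constant $h$ is used in Section 2.3.

### 2.2 Construction for Type I error control

Fix $t\ge m$, and start from the partition of the rows into singleton *cells*. At stage $s$, select $t$ disjoint tuples of current cells,
$$(C_{a,0},\dots,C_{a,\ell_s-1}),\qquad a=1,\dots,t,$$
such that the cells within each tuple have the same size. Let $\Pi_s$ map $C_{a,j}$ onto $C_{a,j+1}$, with $j$ taken modulo $\ell_s$, and fix all other rows. Put
$$\eta_s=\sum_{a=1}^tu_a\sum_{j=0}^{\ell_s-1}\omega_s^{\,j}\,\mathbf 1_{C_{a,j}},\tag{1}$$
where $u\in\mathbb C^t$, and $u$ is real if $\ell_s=2$. Then merge each selected tuple into a single cell and proceed to stage $s+1$. Merged cells may be selected again. We call the whole sequence a *scheme*.

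Let $F_s$ be the space of real vectors that are constant on each cell after stage $s$. These spaces decrease, $\Pi_s$ fixes $F_s$ pointwise, and
$$\dim F_k=n-(\kappa-1)t .$$

**Proposition 2.** *A scheme exists whenever $n\ge\kappa t+c$. For every scheme, the vectors (1) satisfy C2 and $\mathbf 1^T\eta_s=0$.*

The remaining condition $Z^T\eta_s=0$ consists of $q$ homogeneous equations in $t>q$ unknowns, so it has a non-zero solution. Let $X_1$ be the first column of $X$. We take the shortest solution $\eta_s$ with $X_1^T\eta_s=1$ if there is one, and any non-zero solution otherwise. With $\operatorname{sign}(0)=1$, set
$$w(y)=\begin{cases}\operatorname{sign}\operatorname{Re}(S_k^{\ell_k}),&\ell_k\text{ odd},\\ \operatorname{sign}(\eta_0^Ty),&N=2^k,\end{cases}\tag{2}$$
where $\eta_0$ is the projection of $X_1$ onto $F_k\cap\mathcal W$.

**Theorem 1.** *Let $N=1/\alpha\ge2$ be an integer and let $n\ge\kappa m+c$. Use any $t\ge m$ with $n\ge\kappa t+c$.*

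*(a) For every $X$, the non-randomized test that rejects when $Q(y)=0$ is exact at level $\alpha$.*

*(b) If $N\ge3$, then for Lebesgue-almost every $X$ and every error law, its power tends to one as $|\beta_1|\to\infty$ with $\beta_2,\dots,\beta_r$ fixed. The power does not depend on the nuisance coefficients.*

### 2.3 Construction for high power

The test of Theorem 1 divides the signal among $k$ statistics. To avoid this loss, we use $Q$ only as a source of exact randomness and put the signal into the threshold $h$ of Proposition 1. We want $h$ to be $N$ when the F-statistic is large and $0$ otherwise, at least with high probability. At the same time, $\mathbb Eh(\epsilon)=1$ must hold exactly.

Let $B>N$ be a prime, and call the elements of $\mathbb Z_B=\mathbb Z/B\mathbb Z$ *positions*. Throughout, $J$ denotes a set of two or three positions. We need a permutation matrix $\Theta$ and matrices $\Xi_J\in\mathbb R^{n\times r}$ with the following properties.

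**C3.** $\Theta^B=I$ and $\Theta F_k=F_k$. The columns of $\Xi_J$ lie in $F_k$, and those of $\Theta^j\Xi_J$ lie in $\mathcal W$ for each $j\in J$.

The matrix $Z$ imposes at most $3q$ equations on each column of $\Xi_J$, however large $B$ is. For $e\in\mathbb R^n$, define the score vector $T^J(e)\in\mathbb R^B$ by
$$T_i^J(e)=\|\Xi_{J-i}^T\Theta^ie\|,\qquad i\in\mathbb Z_B .$$

Let $b=\lfloor B/N\rfloor$, and give each position $N-1$ numbered slots. A score vector with distinct entries ranks the positions in decreasing order of score. For $1\le a\le b$ and $1\le s\le N-1$, it *assigns* the position of rank $a+sb$ to slot $s$ of the position of rank $a$. A score vector with ties assigns nothing.

Each position starts with one token. Position $i$ *pays* a token into slot $s$ of position $j$ if $T^J(e)$ makes that assignment for **every** $J$ containing $i$ and $j$. Let
$$h_j(e)=1-\#\{\text{payments made by }j\}+\#\{\text{payments received by }j\}.$$
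Two conflicting payments would involve at most three positions. They would therefore need the approval of a common score vector, which never assigns both. This leads to the following result.

**Proposition 3.** *Under C3, $h_0$ is neutral, takes values in $\{0,\dots,N\}$, and satisfies $\mathbb Eh_0(\epsilon)=1$ for every exchangeable $\epsilon$. Hence the non-randomized test*
$$\varphi(y)=I\{Q(y)<h_0(y)\}\tag{3}$$
*is exact at level $\alpha$.*

The choice $\Theta=I$, $\Xi_J=0$ satisfies C3 for every design and returns the test of Theorem 1.

### 2.4 Pre-ordering the rows of the design matrix

The test (3) is powerful if all the $\Xi_J$ are close to one orthonormal basis of the column space of $P_{\mathcal W}X$, and the $B$ shifts of that basis are nearly orthogonal. Whether this is possible depends on the order of the rows. Lei and Bickel recognized the importance of this ordering for the CPT and searched for it with a genetic algorithm. In our setting a suitable ordering comes from a linear assignment problem.

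For i.i.d. errors with variance $\sigma^2$, let $\lambda=\|P_{\mathcal W}X\beta\|^2/\sigma^2$ be the non-centrality parameter. The limiting local power of the F-test is
$$\Psi(\lambda)=\mathbb P\{\chi_r^2(\lambda)>\chi^2_{r,1-\alpha}\}.$$

**Theorem 2.** *Fix $r$ and $\alpha=1/N$, and let $n\to\infty$ with $\liminf n/p>\kappa+2$. For all large $n$, the ingredients of (3) can be chosen as functions of $X$ alone so that the following hold.*

*(a) The resulting test $\varphi_X$ is non-randomized and exact for every $X$.*

*(b) There are sets $\mathcal X_n$ of designs such that, for i.i.d. errors from any fixed non-degenerate law with a finite third absolute moment, and for every $\lambda\ge0$,*
$$\liminf_{n\to\infty}\ \inf_{X\in\mathcal X_n}\ \inf_{\beta_0,\beta:\ \|P_{\mathcal W}X\beta\|^2=\lambda\sigma^2}\ \mathbb P\{\varphi_X(y)=1\}\ \ge\ \Psi(\lambda).$$
*If the rows of $X$ are drawn independently from any non-singular multivariate normal law, then $\mathbb P(X\in\mathcal X_n)\to1$.*

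### 2.5 Implementation of the nested test

1. Order the rows, and build a scheme by grouping cells of equal size greedily.
2. At each stage, solve for the coefficients $u$ in (1).
3. Compute $S_1,\dots,S_k$, the sign (2), and the rank $Q$.
4. Reject if $Q=0$ for the basic test, or if $Q<h_0$ for the refined test.

The basic test needs at most $k+1$ least squares computations. For a given $B$, the construction in the proof of Theorem 2 adds one $n\times n$ assignment problem and $O(B^3)$ least squares computations. Theorem 2 is asymptotic, and we make no claim about the power of either test in small samples.

## 3. A Necessary Condition for Exactness

For finitely many atomless distributions, randomization can always be eliminated (Dvoretzky, Wald and Wolfowitz, 1951). For our null hypothesis there is an arithmetic obstruction.

Let $\ell$ be prime. Say that $Z$ *admits an $\ell$-rotation* if there are a permutation matrix $\Pi$, a primitive $\ell$-th root of unity $\omega$, and a non-zero $\eta\in\mathbb C^n$ with
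$$\Pi^T\eta=\omega\eta,\qquad Z^T\eta=0 .$$

**Theorem 3.** *(a) Suppose that a non-randomized test has Type I error equal to $\alpha$ for all nuisance coefficients and all i.i.d. errors with a density. Then $\alpha$ is rational, and $Z$ admits an $\ell$-rotation for every prime $\ell$ dividing the reduced denominator of $\alpha$.*

*(b) If $n<\ell m$, then Lebesgue-almost every $Z$ admits no $\ell$-rotation.*

The theorem assumes nothing about invariance, smoothness or power. For prime $N$ we have $\kappa=N$ and $c=0$. Theorems 1 and 3 then show that, for almost every design, a non-randomized exact test of level $1/N$ exists **if and only if** $n\ge Nm$.

Theorem 3 also bears on the conservative tests of Section 1. Take $r=1$, $\alpha=0.05$ and $2p<n<5p$. For almost every design, no deterministic modification of those tests can be exact.

**Remark 1.** The linear system of the CPT has a non-zero solution as soon as $n>(N-1)q$, which may appear to conflict with Theorem 3. However, that system forces each eigencomponent of the solution under the shift to be orthogonal to $Z$, except for the eigenvalue $1$. If $n<Nm$, these eigenspaces have dimension $\lfloor n/N\rfloor\le q$. The argument for Theorem 3(b) then shows that, for almost every $Z$, the components vanish and all the CPT statistics are tied.

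## 4. Discussion

### 4.1 Confidence interval by inverting the test

Let $r=1$ and $\alpha=0.05$, so that $(\ell_1,\ell_2,\ell_3)=(2,2,5)$. Suppose that $X_1^T\eta_s=1$ for all $s$, as holds for almost every design. Replacing $y$ by $y-xX_1$ subtracts $x$ from each $S_s$.

Apart from boundary cases, $D_3=0$ means that $S_3-x$ makes an angle below $\pi/10$ with the real axis, and then $w$ is the sign of its real part. The other two digits vanish when $S_1-x$ and $S_2-x$ have that same sign. Thus the smallest interval containing the four numbers
$$S_1,\qquad S_2,\qquad \operatorname{Re}S_3\pm\cot(\pi/10)\,|\operatorname{Im}S_3|$$
covers $\beta_1$ with probability exactly $0.95$ for all exchangeable errors with a density. It is available once $n\ge7p+8$.

### 4.2 Connections to earlier ideas

A single stage of our scheme is the construction of Lei and Bickel, restricted to one Fourier frequency. Reusing the symmetric part left over by a stage resembles the iteration of von Neumann's bit extractor by Peres (1992).

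Wen, Wang and Wang (2025) and Guan (2024) compare two permuted copies of the data through a projection that both can observe. Section 2.3 extends that device to triples and combines it with the mass-transport principle (see Lyons and Peres, 2016).

Lemma 4 below concerns functions that are invariant under different subgroups and sum to zero. Austin (2013) studied such tuples on compact groups by cohomological methods. Our version uses a standard property of ideals in perfect rings instead.

### 4.3 Open questions

At $\alpha=0.05$, the least possible number of observations per nuisance coefficient lies between $5$ and $7$ for large $m$. Theorem 3 does not see the multiplicity of a prime factor. We therefore do not know whether $\kappa$ has the right order of growth along $N=2^k$ or $N=10^k$. Extending Theorem 2(b) beyond Gaussian designs is also open.

## Appendix: Technical Proofs

### A.1 Exactness

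**Proof of Proposition 1.** Under $H_0$, condition C1 and neutrality give $D_s(y)=D_s(\epsilon)$ and $h(y)=h(\epsilon)$. Let $R_s$ be uniform on $\{0,\dots,\ell_s-1\}$, with $R_1,\dots,R_k,\epsilon$ independent. For $0\le s\le k$, let $\psi_s$ be the probability of $\{Q<h\}$ after $D_1,\dots,D_s$ have been replaced by $R_1,\dots,R_s$. Then $\psi_0$ is the probability of interest, and $\psi_k=\mathbb Eh(\epsilon)/N$.

By exchangeability, $\psi_{s-1}$ is unchanged if we replace $\epsilon$ by $\Pi_s^j\epsilon$ and average over $j=0,\dots,\ell_s-1$. By C2 and neutrality, this replacement does not alter $w,h,D_{s+1},\dots,D_k$, and it multiplies $S_s$ by $\omega_s^j$.

If stage $s$ is not tied at $\epsilon$, then $D_s(\Pi_s^j\epsilon)$ takes each value once as $j$ varies. If it is tied, then $D_s(\Pi_s^j\epsilon)=\ell_s-1\ge R_s$ for all $j$. Hence $\psi_{s-1}\le\psi_s$, with equality if ties have probability zero.

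Suppose that $\epsilon$ has a density. If $\ell_s=2$, a tie means $\eta_s^T\epsilon=0$, which has probability zero. If $\ell_s$ is odd, then $\eta_s$ and $\bar\eta_s$ are eigenvectors for distinct eigenvalues, so the real and imaginary parts of $\eta_s$ are linearly independent. Thus $S_s$ has a density on $\mathbb C$, whereas a tie confines it to finitely many lines. ∎

**Proof of Proposition 2.** Before stage $s$, the number of cells is
$$n-t\sum_{i<s}(\ell_i-1)\ \ge\ \ell_st+c.$$
Every cell size divides $\ell_1\cdots\ell_{s-1}$, so there are at most $\tau_0=\tau(N/\ell_k)$ different sizes. Forming as many tuples as possible leaves at most $\tau_0(\ell_s-1)$ cells unused. Since $c\ge(\tau_0-1)(\ell_s-1)$, more than $\ell_s(t-1)$ cells are used. Hence at least $t$ tuples are available.

Since $\Pi_s^T\mathbf 1_{C_{a,j}}=\mathbf 1_{C_{a,j-1}}$, we have $\Pi_s^T\eta_s=\omega_s\eta_s$. Multiplying by $\mathbf 1^T$ gives $\mathbf 1^T\eta_s=0$. For $s'>s$, the real and imaginary parts of $\eta_{s'}$ lie in $F_{s'-1}\subseteq F_s$, which $\Pi_s$ fixes pointwise. ∎

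**Proof of Theorem 1.** Conditions C1 and C2 hold by Proposition 2 and the choice of $u$. The sign (2) is neutral: in the first case by C1, C2 and $\omega_k^{\ell_k}=1$, and in the second because $\eta_0\in F_k\cap\mathcal W$. Part (a) is Proposition 1 with $h=1$.

For (b), consider the $m\times t$ matrix of the map $u\mapsto(X_1,Z)^T\eta_s$. Its leading $m\times m$ minor is a polynomial in $X$. The minor equals one if, for each $a\le m$, the $a$-th column of $(X_1,Z)$ is the indicator of a single row of $C_{a,0}$. It is therefore non-zero almost everywhere, and $X_1^T\eta_s=1$ for almost every $X$.

If $N=2^k$ with $k\ge2$, then $\dim F_k\ge t+c\ge m+1$. Hence $F_k\cap\mathcal W\ne\{0\}$, and $X_1^T\eta_0>0$ for almost every $X$.

Now fix $\epsilon$ and let $|\beta_1|\to\infty$. Then $S_s/\beta_1\to1$ for every $s$, and eventually $w=\operatorname{sign}\beta_1$. All digits therefore eventually vanish, and bounded convergence gives the limit. Finally, $Q$ is unchanged by translations in $\mathcal V$, so the power does not depend on the nuisance coefficients. ∎

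**Proof of Proposition 3.** Suppose that $i$ pays into slot $s$ of $j$ and into slot $s'$ of $j'$. Then $T^{\{i,j,j'\}}$ makes both assignments, so $(j,s)=(j',s')$. Similarly, if $i$ and $i'$ pay into the same slot of $j$, then $T^{\{i,i',j\}}$ makes both assignments, so $i=i'$. Hence $0\le h_j\le N$. Every payment has one payer and one recipient, so $\sum_jh_j(e)=B$.

By definition, $T_i^J(\Theta e)=T_{i+1}^{J+1}(e)$. The assignment rule commutes with relabelling the positions, so $h_j(e)=h_0(\Theta^je)$. Exchangeability now gives
$$B\,\mathbb Eh_0(\epsilon)=\mathbb E\sum_jh_j(\epsilon)=B.$$

The function $h_0$ involves only the scores $T_i^J(e)=\|(\Theta^{-i}\Xi_{J-i})^Te\|$ with $0\in J$. For these we have $-i\in J-i$, so by C3 the columns of $\Theta^{-i}\Xi_{J-i}$ lie in $F_k\cap\mathcal W$. Thus $h_0$ is neutral, and Proposition 1 applies. ∎

### A.2 Asymptotic power

Call $X$ *$(B,\delta)$-regular* if there are a scheme with $t=m$, matrices $\Theta,\Xi_J$ satisfying C3, and $n\times r$ matrices $U_i$, $i\in\mathbb Z_B$, such that:

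- the columns of $U=(U_0,\dots,U_{B-1})$ are orthonormal and lie in $\mathcal W$;
- all entries of $U$ are at most $\delta$ in absolute value;
- $U_0$ and $P_{\mathcal W}X$ have the same column space;
- $\|\Theta^{-i}\Xi_J-U_i\|_F\le\delta$ for all $i$ and $J$.

Let $\Psi_B(\lambda)$ be the probability that a $\chi_r^2(\lambda)$ variable is among the $b$ largest when pooled with $B-1$ independent central $\chi^2_r$ variables. This is continuous in $\lambda$. Since $b/B\to\alpha$, the law of large numbers gives $\Psi_B(\lambda)\to\Psi(\lambda)$ as $B\to\infty$.

**Lemma 1.** *For each $B$ there is $\delta_B>0$ with the following property. If $X$ is $(B,\delta_B)$-regular, the errors are i.i.d. with $\mathbb E|\epsilon_1-\mathbb E\epsilon_1|^3\le B\sigma^3$, and $\lambda\le B$, then*
$$\mathbb P\{h_0(y)=N\}\ge\Psi_B(\lambda)-1/B.$$

**Proof.** Suppose not, and take a sequence of counterexamples with $\delta\to0$. By scaling we may assume $\sigma=1$. We have $U_i^TX\beta=0$ for $i\neq0$, and $\|U_0^TX\beta\|^2=\lambda$. Pass to a subsequence along which $U_0^TX\beta\to\mu$.

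By Lyapunov's theorem and the Cramér–Wold device, the vectors $U_i^Ty$ converge jointly in law to independent normal vectors with covariance $I_r$. The limiting mean is $\mu$ for $i=0$ and zero otherwise. The norms of the limits are almost surely distinct.

If $0\in J$, the columns of $\Theta^{-i}\Xi_{J-i}-U_i$ lie in $\mathcal W$. Therefore
$$\mathbb E\big(T_i^J(y)-\|U_i^Ty\|\big)^2\le\delta^2(1+\lambda)\to0 .$$
With probability tending to one, all the $T^J(y)$ with $0\in J$ thus give the same strict ranking as $(\|U_i^Ty\|)_i$. On that event, $h_0(y)=N$ exactly when position $0$ has rank at most $b$. Hence $\mathbb P\{h_0(y)=N\}\to\Psi_B(\|\mu\|^2)$, a contradiction. ∎

**Lemma 2.** *Suppose that $n-(\kappa+2)p\ge\gamma n$ for a fixed $\gamma>0$, and that the rows of $X$ are i.i.d. non-singular normal. Fix $\delta>0$ and a prime $B>\max(N,4/\gamma)$. Then $X$ is $(B,\delta)$-regular with probability tending to one.*

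**Proof.** Implied constants may depend on $N,B,r,\gamma$.

*Step 1: the cells.* For large $n$, Proposition 2 gives a scheme with $t=m$, and $\dim F_k\ge3q+\gamma n$. The final cell sizes divide $N$. Hence all but $O(1)$ of the final cells can be grouped into $B$-tuples of cells of equal size. Let $g$ be the number of these tuples.

Within each tuple, let $\Theta$ send the $a$-th row of each cell to the $a$-th row of the next cell, cyclically. Let it fix all other rows. Then $\Theta^B=I$ and $\Theta F_k=F_k$. Since $g\le n/B$,
$$(B-2)g\ge3q+\gamma n/2-O(1).\tag{4}$$
We keep this structure fixed and reorder the rows of $X$, which does not affect regularity.

*Step 2: a representation of the design.* Regularity depends only on the column spaces of $(\mathbf 1,Z)$ and $(\mathbf 1,X)$. We may therefore assume that $X$ has i.i.d. standard normal entries.

Append $(B-1)r$ independent standard normal columns to the first $r$ columns of $X$, project all of them onto $\mathcal W$, and apply Gram–Schmidt. Call the result $U$. It has the first and third properties required for regularity.

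The frame $U$ and the subspace $\mathcal V\cap\mathbf 1^\perp$ are mutually orthogonal. Their joint law is invariant under the orthogonal group of $\mathbf 1^\perp$. This group acts transitively on such pairs, so there is only one invariant law. We may thus generate the pair by taking $U$ to be a uniform orthonormal frame in $\mathbf 1^\perp$ and
$$Z=(I-H)G .$$
Here $H$ projects onto the span of $\mathbf 1$ and the columns of $U$, and $G$ is an independent $n\times q$ standard normal matrix. With probability tending to one, $\|G\|_{\rm op}\le3\sqrt n$.

*Step 3: matching the rows.* The frame $U$ can be realized by centring and orthonormalizing a standard normal $n\times Br$ matrix $\Gamma$. Then $\|U-\Gamma/\sqrt n\|_F=o_P(1)$. Hence the largest entry of $U$ in absolute value is $o_P(1)$. Also, the empirical law of the rows of $\sqrt nU$ converges in probability to $\mathcal N(0,I_{Br})$ in the quadratic Wasserstein distance.

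Independently, form an $n\times r$ matrix $U^*$ that is constant on the final cells. Give each grouped cell an independent $\mathcal N(0,I_r/n)$ value, and give the other cells the value zero. Let $U_i^*=\Theta^{-i}U^*$.

All but $O(1)$ rows of $\sqrt n(U_0^*,\dots,U_{B-1}^*)$ have law $\mathcal N(0,I_{Br})$. Different tuples are independent, and each has at most $BN$ rows. So the empirical law of these rows converges in probability to $\mathcal N(0,I_{Br})$, weakly and with its second moment. It therefore converges in the Wasserstein distance as well.

Two empirical laws on $n$ points have an optimal coupling given by a permutation. After reordering the rows of $U$ and $G$ by this permutation,
$$\sum_i\|U_i-\Theta^{-i}U^*\|_F^2=o_P(1).\tag{5}$$
The permutation depends only on $(U,U^*)$. Hence $G$ is still standard normal and independent of them.

*Step 4: a singular value bound.* Let $E$ consist of the vectors in $F_k$ that vanish on the ungrouped cells and are orthogonal to $\mathbf 1$ and to all columns of all $\Theta^jU_i$. The space $E$ is $\Theta$-invariant and independent of $G$. Each $B$-th root of unity is an eigenvalue of $\Theta|_E$ with multiplicity at least $g-O(1)$.

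Assume $q\ge1$, since otherwise this step is not needed. Condition on $(U,U^*)$, fix $J$ with $|J|=3$, and define
$$Mx=\sum_{j\in J}P_E\Theta^{-j}Gx_j,\qquad x=(x_j)_{j\in J}\in(\mathbb R^q)^3 .$$
We claim that, for some constant $\rho>0$, with probability tending to one,
$$\|Mx\|\ge\rho\sqrt n\,\|x\|\quad\text{for all }x.\tag{6}$$

For a fixed unit vector $x$, the vector $Mx$ is centred normal on $E$, with covariance $\sum_{j,j'}(x_j^Tx_{j'})\Theta^{j'-j}$. On the eigenspace of $\Theta$ for the root $\zeta$, this covariance has the eigenvalue $\|\sum_j\zeta^jx_j\|^2$.

By Chebotarev's theorem, every square submatrix of the Fourier matrix of prime order is invertible (see Tao, 2005). Hence there is $\theta>0$, depending only on $B$, such that these eigenvalues sum to at least $3\theta^2$ over any three distinct roots. At most two roots can therefore give an eigenvalue below $\theta^2$.

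By (4), for large $n$ the covariance has at least $d=\lceil3q+\gamma n/3\rceil$ eigenvalues that are at least $\theta^2$. Bounding the $d$-dimensional normal density by its maximum gives
$$\mathbb P(\|Mx\|\le2\rho\sqrt n)\le(C\rho)^d ,$$
where $C\ge1$ does not depend on $\rho$, $x$ or $n$.

We finish with the usual net argument. For $\rho<1$, the unit sphere of $\mathbb R^{3q}$ has a $(\rho/6)$-net with at most $(13/\rho)^{3q}$ points. The probability that some net point has $\|Mx\|\le2\rho\sqrt n$ is at most $(13C)^n\rho^{\gamma n/3}$, which tends to zero if $\rho$ is small. Also $\|M\|_{\rm op}\le\sqrt3\|G\|_{\rm op}\le6\sqrt n$ with probability tending to one. These two facts prove (6).

*Step 5: exact correction.* Let $a$ be a column of $U^*$ with its mean subtracted, so that $a\in F_k\cap\mathbf 1^\perp$. By (5), the centring changes the column by $o_P(1)$ in norm, and $\Theta^ja$ is within $o_P(1)$ of a column of $U_{-j}$. Hence $\|Z^T\Theta^ja\|=o_P(\sqrt n)$ for every $j$.

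For $a'\in E$ we have
$$(Z^T\Theta^ja')_{j\in J}=(G^T\Theta^ja')_{j\in J}=M^Ta'.$$
By (6), $M^T$ has a right inverse of norm at most $1/(\rho\sqrt n)$. So there is $a'\in E$ with $\|a'\|=o_P(1)$ and $Z^T\Theta^j(a-a')=0$ for all $j\in J$. If $q=0$, take $a'=0$.

Use $a-a'$ as the corresponding column of $\Xi_J$. For $|J|=2$, use the matrix of any three-element superset. Then C3 holds and $\|\Xi_J-U^*\|_F=o_P(1)$ for each of the finitely many $J$. Together with (5), this proves regularity. ∎

**Proof of Theorem 2.** For some $\gamma>0$, the dimension condition of Lemma 2 holds for all large $n$. By Step 2 of its proof, the probability of regularity is the same for every non-singular normal law. Choose primes $B_n\to\infty$ so slowly that the set $\mathcal X_n$ of $(B_n,\delta_{B_n})$-regular designs has probability tending to one.

For each $X\in\mathcal X_n$, fix one choice of the scheme, $\Theta$ and $\Xi_J$ that witnesses regularity. The auxiliary random matrices in Lemma 2 serve only to show that such a choice exists. For all other $X$, use the test of Theorem 1. Part (a) follows from Proposition 3.

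The test rejects whenever $h_0=N$. For a fixed error law and a fixed $\lambda$, Lemma 1 applies for all large $n$. The power on $\mathcal X_n$ is then at least $\Psi_{B_n}(\lambda)-1/B_n$, which tends to $\Psi(\lambda)$. ∎

### A.3 The necessary condition

The plan is to construct a permutation-invariant analogue of expectation, with values in the integers modulo a prime power.

Fix a prime $\ell$ and an integer $\nu\ge1$, and let $\Lambda=\mathbb Z/\ell^\nu\mathbb Z$. For a real vector space $A$, let $\Lambda[A]$ be the ring of finite formal sums $\sum_xc_x[x]$, with $x\in A$, $c_x\in\Lambda$ and $[x][x']=[x+x']$. A linear map $L$ between vector spaces induces a ring homomorphism by $[x]\mapsto[Lx]$.

**Lemma 3.** *Let $A_1,\dots,A_s$ be subspaces of $A$, and let $z_j\in\Lambda[A/A_j]$. Suppose that $z_i$ and $z_j$ have the same image in $\Lambda[A/(A_i+A_j)]$ for all $i,j$. Then some $z\in\Lambda[A]$ has image $z_j$ for every $j$.*

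**Proof.** First let $\nu=1$. The kernel $\mathfrak a_j$ of $\Lambda[A]\to\Lambda[A/A_j]$ is the ideal generated by $[x]-[0]$, $x\in A_j$. It follows that $\mathfrak a_i+\mathfrak a_j$ is the kernel corresponding to $A_i+A_j$.

In characteristic $\ell$ we have $(\sum c_x[x])^\ell=\sum c_x[\ell x]$. The $\ell$-th power map is thus a ring automorphism, whose inverse is induced by $x\mapsto x/\ell$. That inverse preserves each $\mathfrak a_j$, and hence all their sums and intersections. We deduce that, for $s\ge2$,
$$\bigcap_{j<s}(\mathfrak a_j+\mathfrak a_s)\subseteq\Big(\bigcap_{j<s}\mathfrak a_j\Big)+\mathfrak a_s .\tag{7}$$
Indeed, if $u$ belongs to the left side, then $u^{s-1}$ belongs to the right side. So does $u^{\ell^a}$ for large $a$, and hence so does $u$.

Now use induction on $s$, the case $s=1$ being trivial. Let $z'$ have the images $z_1,\dots,z_{s-1}$, and let $z''$ have the image $z_s$. By hypothesis, $z'-z''$ lies in the left side of (7). Write $z'-z''=u+u'$ with $u\in\bigcap_{j<s}\mathfrak a_j$ and $u'\in\mathfrak a_s$. Then $z=z'-u$ has all the required images.

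For $\nu>1$, use induction on $\nu$. Solve the problem modulo $\ell^{\nu-1}$ and lift the solution to $\Lambda[A]$. The discrepancies are $\ell^{\nu-1}$ times a compatible family modulo $\ell$, and the case $\nu=1$ removes them. ∎

Let $\Omega$ be a finite-dimensional real vector space. Consider Borel functions $\Omega\to\Lambda$, identified when they agree almost everywhere. For a subspace $K$, let $\mathcal M(K)$ be the additive group of those that have a version constant on every coset of $K$.

**Lemma 4.** *For subspaces $K_0,\dots,K_s$ of $\Omega$,*
$$\mathcal M(K_0)\cap\sum_{i=1}^s\mathcal M(K_i)\ \subseteq\ \sum_{i=1}^s\mathcal M(K_0+K_i).$$

**Proof.** For $I\subseteq\{0,\dots,s\}$, let $K_I=\sum_{i\in I}K_i$, with $K_\emptyset=\{0\}$. Let $H_I$ be the space of linear maps $\Omega\to\Omega/K_I$, and let $H_I^0$ consist of those that vanish on $K_0+K_I$. For $I\subseteq I'$ there is a natural map $H_I\to H_{I'}$.

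We construct $z_I\in\Lambda[H_I^0]$ such that $z_I$ maps to $z_{I'}$ whenever $I\subseteq I'$. For $0\in I$, let $z_I=[\mathrm{pr}_I]$, where $\mathrm{pr}_I:\Omega\to\Omega/K_I$ is the quotient map. These elements are compatible with one another.

For $0\notin I$, use downward induction on $|I|$. Put $A=H_I^0$. For $j\notin I$, let $A_j$ consist of the maps in $A$ whose range lies in $K_{I\cup\{j\}}/K_I$. Then $A/A_j$ is the space of maps in $H_{I\cup\{j\}}$ that vanish on $K_0+K_I$. This space contains $H^0_{I\cup\{j\}}$, so $z_{I\cup\{j\}}\in\Lambda[A/A_j]$.

Moreover, $A_i+A_j$ consists of the maps in $A$ whose range lies in $K_{I\cup\{i,j\}}/K_I$. Hence $A/(A_i+A_j)$ embeds in $H_{I\cup\{i,j\}}$, where both $z_{I\cup\{i\}}$ and $z_{I\cup\{j\}}$ have the image $z_{I\cup\{i,j\}}$. Lemma 3 now supplies $z_I$.

Write $z_\emptyset=\sum_Lc_L[L]$, a finite sum over linear maps $L:\Omega\to\Omega$. Suppose that $f_0=\sum_{i\ge1}f_i$ almost everywhere, where each $f_i$ is Borel and constant on the cosets of $K_i$. By Fubini's theorem there is $x_0$ such that, for almost every $x$, this identity holds at all the finitely many points $x_0+Lx$. Define
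$$g_i(x)=\sum_Lc_L\,f_i(x_0+Lx).$$
Then $g_0=\sum_{i\ge1}g_i$ almost everywhere.

The function $g_i$ depends on $z_\emptyset$ only through its image $z_{\{i\}}\in\Lambda[H^0_{\{i\}}]$. It is therefore constant on the cosets of $K_0+K_i$. Since $z_{\{0\}}=[\mathrm{pr}_{\{0\}}]$, we also have $g_0(x)=f_0(x_0+x)$. Translating by $x_0$ completes the proof. ∎

**Proof of Theorem 3(a).**

*Step 1: a counting identity.* This step is the classical completeness of the order statistics (Lehmann and Romano, 2005, Chapter 4). Fix $v\in\mathcal V$. The function
$$e\mapsto\sum_\Pi\varphi(v+\Pi e)-\alpha\,n!,$$
where $\Pi$ runs over all permutation matrices, is bounded and symmetric. It integrates to zero against $f^{\otimes n}$ for every density $f$.

By homogeneity, the same holds for $f=\sum_{i=1}^nt_i\mathbf 1_{I_i}$ with $t_i>0$ and bounded intervals $I_i$. Taking the coefficient of $t_1\cdots t_n$ shows that the integral over $I_1\times\dots\times I_n$ vanishes. So the function is zero almost everywhere.

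Let $\Omega=\mathbb R^n\times\mathcal V$, let permutations act on it by $\Pi(e,v)=(\Pi e,v)$, and put $f_*(e,v)=\varphi(e+v)$. By Fubini's theorem,
$$\sum_\Pi f_*\circ\Pi=\alpha\,n!\quad\text{almost everywhere on }\Omega.\tag{8}$$
In particular, $\alpha\,n!$ is an integer.

Let $\ell$ divide the denominator of $\alpha$, and let $\ell^\nu$ be the largest power of $\ell$ dividing $n!$. Then $\nu\ge1$, and in $\Lambda$ we have
$$n!=0,\qquad\alpha\,n!\neq0.$$
From now on we regard $f_*$ as $\Lambda$-valued. We assume that $Z$ admits no $\ell$-rotation and derive a contradiction.

*Step 2: the stabilizers.* Let $K_*=\{(e,v):e+v=0\}$, so that $f_*\in\mathcal M(K_*)$. Let $\mathcal L$ consist of $\Omega$ and all sums of one or more of the subspaces $\Pi K_*$. This finite family is closed under sums and under permutations. For $K\in\mathcal L$, let $G_K$ be the group of linear maps of $\Omega/K$ induced by the permutations that preserve $K$.

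We claim that $\ell$ does not divide $|G_K|$. After applying a permutation, we may assume that $K\supseteq K_*$. If $\ell$ divides $|G_K|$, then by Cauchy's theorem some $\Pi$ acts on $\Omega/K$ with order $\ell$. There is then a non-zero complex linear form on $\Omega$ that vanishes on $K$ and that $\Pi$ multiplies by a primitive $\ell$-th root of unity $\omega$.

Since the form vanishes on $K_*$, it equals $\eta^T(e+v)$ for some $\eta\neq0$. Thus
$$\eta^T(\Pi e+v)=\omega\,\eta^T(e+v)\quad\text{for all }(e,v)\in\Omega.$$
Taking $v=0$ gives $\Pi^T\eta=\omega\eta$, and taking $e=0$ gives $Z^T\eta=0$. This is an $\ell$-rotation, so the claim holds.

*Step 3: an invariant functional.* We construct an additive map
$$\Phi:\sum_{K\in\mathcal L}\mathcal M(K)\to\Lambda,\qquad\Phi(1)=1,\quad\Phi(f\circ\Pi)=\Phi(f).$$
We treat the permutation orbits in $\mathcal L$ one at a time, in order of non-increasing dimension. The first orbit is $\{\Omega\}$. Here $\mathcal M(\Omega)$ consists of the constants, and we let $\Phi$ be the identity.

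Suppose that $\Phi$ has been defined, and is invariant, on $\mathcal M'=\sum_{K'\in\mathcal L'}\mathcal M(K')$, where $\mathcal L'$ is the union of the orbits already treated. Let $\mathcal O$ be the next orbit. For $K\in\mathcal O$, put
$$\mathcal M^+(K)=\sum_{K'\in\mathcal L,\ K'\supsetneq K}\mathcal M(K')\ \subseteq\ \mathcal M'\cap\mathcal M(K).$$

Fix one $K\in\mathcal O$. The restriction of $\Phi$ to $\mathcal M^+(K)$ extends to an additive map $\mathcal M(K)\to\Lambda$. Indeed, $\Lambda$ is isomorphic to the $\ell^\nu$-torsion subgroup of the divisible group $\mathbb Q/\mathbb Z$, and $\mathcal M(K)$ is annihilated by $\ell^\nu$.

The group $G_K$ acts on $\mathcal M(K)$ and preserves $\mathcal M^+(K)$. By Step 2, its order is invertible in $\Lambda$. Averaging the extension over $G_K$ gives a $G_K$-invariant extension $\Phi_K$. For the other members of the orbit, set $\Phi_{\Pi K}(f)=\Phi_K(f\circ\Pi)$. This is well defined by the invariance of $\Phi_K$, and it agrees with $\Phi$ on $\mathcal M^+(\Pi K)$.

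It remains to check that these maps fit together. Suppose that
$$f'+\sum_{K\in\mathcal O}f_K=0,\qquad f'\in\mathcal M',\quad f_K\in\mathcal M(K).$$
By Lemma 4, each $f_K$ lies in the sum of the groups $\mathcal M(K+K')$ over $K'\in\mathcal L'\cup\mathcal O$ with $K'\ne K$. Every such $K'$ has dimension at least $\dim K$, so $K+K'\supsetneq K$. Hence $f_K\in\mathcal M^+(K)$, and
$$\Phi(f')+\sum_K\Phi_K(f_K)=\Phi\Big(f'+\sum_Kf_K\Big)=0 .$$
Thus $\Phi$ and the $\Phi_K$ define a single invariant additive map on $\mathcal M'+\sum_{K\in\mathcal O}\mathcal M(K)$. This completes the induction.

*Step 4: conclusion.* Applying $\Phi$ to (8) gives $\alpha\,n!=n!\,\Phi(f_*)=0$ in $\Lambda$, which contradicts Step 1. ∎

**Proof of Theorem 3(b).** Fix $\Pi$ and $\omega$. The $\omega$-eigenspace of $\Pi^T$ has one basis vector for each cycle whose length is divisible by $\ell$. That vector is non-zero exactly on its cycle. There are at most $\lfloor n/\ell\rfloor\le q$ such cycles.

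If the columns of $Z$ include the indicator of one row from each of these cycles, then $Z^T$ is injective on the eigenspace. Some minor that certifies injectivity is therefore a non-zero polynomial in $Z$, and it vanishes only on a null set. There are finitely many pairs $(\Pi,\omega)$, so the result follows. ∎

## References

Austin, T. (2013). Partial difference equations over compact Abelian groups, I: modules of solutions. arXiv:1305.7269.

D'Haultfœuille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. *Quantitative Economics* **15**, 27–87.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* **22**, 1–21.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics* **52**. arXiv:2309.05482.

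Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108**, 397–412. arXiv:1907.06133.

Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. *Annals of Statistics* **20**, 590–597.

Pouliot, G. A. An exact t-test. Working paper, University of Chicago.

Tao, T. (2005). An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters* **12**, 121–127.

Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *Annals of Statistics* **53**. arXiv:2211.16182.

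Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.
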